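# Sharp bounds on the cost of underreporting for prediction in endemic-epidemic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Surveillance systems miss many cases of infectious diseases, and this is known to bias parameter estimates. We ask how much it harms prediction of future reported counts, measured by mean squared error. The benchmark is an oracle which knows the model and all past cases, reported or not. For stationary endemic-epidemic models with finite variance and binomial underreporting, the oracle reduces the error of the best linear forecast by a fraction of at most $R^2/4<1/4$, where $R$ is the effective reproductive number. This holds for every serial interval distribution, reporting probability and horizon, and the constant is sharp. In multivariate and seasonal models the bound $1/4$ holds for a weighted average over one-step forecasts. For univariate models with constant parameters and a non-increasing serial interval distribution, a sharp guarantee is available without knowing any parameter. If counts are aggregated over $h$ time steps, exponential smoothing with weight $h/(h+1)$ has at most $2(h+1)/(h+2)$ times the error of the oracle, and no forecast from the reported totals has a better guarantee. Without monotonicity, the worst-case ratio for linear forecasts grows like $(\log h)^2$.

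## 1 Introduction

For many pathogens only a minority of infections reach a notification system (Gibbons et al., 2014). The missing cases still transmit, so they help to determine how many cases will be reported next week. A forecaster who does not see them is thus at a disadvantage. One might expect this disadvantage to become arbitrarily large when reporting is poor and transmission chains are long.

Underreporting has mainly been studied as a problem of estimation. In the endemic-epidemic (EE) framework (Held et al., 2005), Bracher and Held (2021) showed that an underreported process with geometric serial intervals shares its second-order properties with a fully observed one, and used this to correct biases. Slater and Bebeziqi (2025) and Fingold and Slater (2026) developed Bayesian methods to reconstruct the latent counts. Parag et al. (2022) quantified the information on reproductive numbers which imperfect reporting destroys. Concerning prediction, Bracher and Held (2021, Section 6) suggested, without proof, that little is gained by modelling underreporting explicitly.

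Related calculations exist in classical time series analysis. Muth (1960) showed that exponential smoothing is optimal for a random walk observed with noise, and Cox (1961) computed its error for noisy AR(1) processes. Working (1960), Amemiya and Wu (1972) and Tiao (1972) studied temporal aggregation in given autoregressive and integrated models. Our extremal examples for Theorems 1 and 3 build on these calculations. We are not aware of earlier bounds which hold uniformly over serial interval distributions, reporting probabilities or contact networks.

This article provides such bounds for the mean squared error of forecasts of reported counts, in stationary or periodically stationary models with finite variance. We compare with an oracle which sees the unreported cases, so the bounds also limit what any method of reconstructing these cases can achieve. For univariate models with constant parameters the possible gain is below 25%, which makes the suggestion of Bracher and Held precise. If moreover the serial interval distribution is non-increasing, averaging the latest count with the previous forecast already comes this close to the oracle one step ahead.

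Section 2 introduces the model and the competing forecasts. Section 3 states the results, first for underreporting and then for its combination with temporal aggregation. Section 4 gives a numerical illustration and Section 5 discusses limitations. All proofs are in the Appendices.

## 2 Methodology

### 2.1 Model definition

We use the EE model with a general serial interval distribution (Bracher and Held, 2022). The true counts $X_t$, $t\in\mathbb Z$, satisfy

$$
X_t\mid \mathbf X_{<t}\sim \mathrm{NegBin}(\lambda_t,\psi),\qquad \lambda_t=\nu+\sum_{d\ge1}\phi_dX_{t-d}. \tag{1}
$$

The conditional variance is $\lambda_t+\psi\lambda_t^2$, and $\psi=0$ denotes the Poisson case. We assume $\nu>0$, $\phi_d\ge0$ and $R=\sum_d\phi_d<1$. Thus $R$ is the effective reproductive number and $(\phi_d/R)$ is the serial interval distribution. Throughout, $\{X_t\}$ is stationary with finite variance and mean $\mu=\nu/(1-R)$.

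The model of Bracher and Held (2021) is the geometric case $\phi_d=\phi\kappa^{d-1}$. With $\xi=\phi+\kappa$, it has finite variance if $\xi^2+\psi\phi^2<1$ (Zhu, 2011). We call $\kappa=0$ the first-order case.

Given the whole latent process, the reported counts are independent with $\tilde X_t\sim\mathrm{Bin}(X_t,\pi)$, where $0<\pi\le1$. As we only consider ratios of errors, we may work with $Z_t=\tilde X_t/\pi$. The sequences $e_t=X_t-\lambda_t$ and $n_t=Z_t-X_t$ are mutually uncorrelated white noises with variances

$$
D=\mu+\psi\,\mathrm E\lambda_t^2,\qquad N=\mu(1-\pi)/\pi .
$$

With $\Phi(z)=\sum_d\phi_dz^d$ and $H(z)=1/\{1-\Phi(z)\}=\sum_{j\ge0}c_jz^j$, we have $X_t-\mu=\sum_jc_je_{t-j}$.

### 2.2 Forecasts and their errors

Fix a horizon $\ell\ge1$. We consider the infimum of the mean squared error for $Z_{t+\ell}$ over four classes of forecasts:

- $O$, over all functions of $(X_s,\tilde X_s)_{s\le t}$. This is the *oracle*.
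- $B$, over all functions of $(\tilde X_s)_{s\le t}$. This is the exact filter, which accounts fully for underreporting.
- $L$, over affine functions of $(\tilde X_s)_{s\le t}$.
- $L^+$, over such affine functions with non-negative intercept and coefficients.

Clearly $O\le B\le L\le L^+$. For $\ell=1$ we have $O=D+N$, and the last class consists of mean functions of the form (1), applied directly to the reported counts.

### 2.3 Link to second-order equivalent models

Let $\{Y_t\}$ be a fully observed EE process with the same mean and autocovariances as $\{\tilde X_t\}$. Bracher and Held (2021) showed that it exists in the geometric case. The conditional mean of $Y_{t+\ell}$ is affine in the past of $\{Y_t\}$, and hence is its best linear forecast. The coefficients of that forecast depend only on the second-order properties. Applying them to the reported counts therefore gives the error $L=L^+$. So $L$ describes the moment-matched model, and $L-B$ is the most that explicit modelling of underreporting can gain over it.

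## 3 Bounds on prediction errors

### 3.1 Loss of accuracy due to underreporting

**Theorem 1.** *(a) For every model of Section 2.1 and every horizon,*

$$
O\ \ge\ \left(1-\frac{R^2}{4}\right)L^+ .
$$

*(b) Let $\ell=1$ and $0<R<1$. Over first-order models with reproductive number $R$, the suprema of $1-O/B$ and of $1-B/L$ both equal $R^2/4$.*

In particular $L^+<\tfrac43O$. Part (a) rests on two observations. The average of a count $Z_t$ and its forecast estimates the latent $X_t$ with a quarter of the mean squared forecast error. Transmission then multiplies this uncertainty by at most $R^2$.

Part (b) shows that each of the two gaps can exhaust the bound. The gap between $O$ and $B$ does so in Poisson models with high incidence and $\pi=(2-R^2)/(4-R^2)$, which is close to $1/3$ for $R$ close to one. The gap between $B$ and $L$ does so as $R\sqrt{1+\psi}\to1$ and $\pi\to0$. These are the two directions in which Bracher and Held (2021, Figure 1) saw their likelihood approximation deteriorate.

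The theorem also limits the overdispersion which underreporting can produce. Suppose $\psi=0$, let $\tilde\mu=\pi\mu$, and let $\psi_Y$ be the overdispersion parameter of the process in Section 2.3. For $\ell=1$ we have $\pi^2O=\tilde\mu$ and $\pi^2L\ge\tilde\mu+\psi_Y\tilde\mu^2$. Hence

$$
\psi_Y\le\frac{R^2}{(4-R^2)\,\tilde\mu}<\frac1{3\tilde\mu}.
$$

### 3.2 Multivariate models with time-varying parameters

Now consider finitely many units $i$, such as regions or age groups. Given the past of all units, $X_{it}$ is negative binomial with overdispersion $\psi_{it}\ge 0$ and mean

$$
\lambda_{it}=\nu_{it}+\sum_j\sum_{d\ge1}\phi_{ijtd}\,X_{j,t-d},\qquad \nu_{it}>0,\quad\phi_{ijtd}\ge0 .
$$

Cases are reported independently with probability $\pi_{it}\in(0,1]$. The parameters and the law of the process are periodic in $t$ with a common period, and variances are finite.

A *stratum* $s$ is a pair of a unit and a time within the period. The quantities $\mu_s,D_s,N_s,O_s,L_s^+$ are defined as before, for one-step forecasts using the past of all units. Let $K_{sr}$ be the sum of the coefficients with which a conditional mean in stratum $s$ depends on counts in stratum $r$. Then $K$ is the next generation matrix. Taking expectations gives $K\mu<\mu$ componentwise, so its spectral radius is below one.

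**Theorem 2.** *Let $v\ne0$ be a non-negative vector with $v^\top K\le v^\top$, and let $w_s$ be proportional to $v_sD_s/\mu_s$ with $\sum_sw_s=1$. Then*

$$
\sum_sw_s\left(1-\frac{O_s}{L^+_s}\right)\le\frac14 .
$$

One can always take for $v$ the reproductive values, that is, a left Perron vector of $K$. In Poisson models $D_s=\mu_s$, so these are themselves the weights. If no case causes more than one secondary case on average, $v$ may be taken constant. The weights do not depend on the reporting probabilities, and the reproductive number may exceed one in some units or seasons.

Averaging cannot be avoided. Take Poisson counts with $\lambda_{1t}=1$ and $\lambda_{2t}=1+AX_{1,t-1}$, and a common $\pi<1$. For unit 2 we have $O=(1+A)/\pi$ and $B-O=A^2(1-\pi)$, so $O/B\to0$ as $A\to\infty$.

### 3.3 Temporal aggregation and exponential smoothing

We return to the model of Section 2.1 and assume that only the totals

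$$
Z^*_n=Z_{(n-1)h+1}+\dots+Z_{nh}
$$

are available. For example, $h=2$ for a half-weekly model and weekly data. The target is $Z_1^*$. Let $B_h$ and $L_h$ be the errors of the best and the best linear forecast from $(Z_n^*)_{n\le0}$. The oracle still knows every $X_t$ with $t\le0$, at the fine time scale. With $U_j=c_0+\dots+c_{j-1}$, its error is

$$
O_h=hN+D\sum_{j=1}^hU_j^2, \tag{2}
$$

see (6) below. We compare it with the exponential smoother

$$
\hat Z^*_{n+1}=\frac{h}{h+1}\,Z^*_n+\frac1{h+1}\,\hat Z^*_n , \tag{3}
$$

started in the infinite past, and denote the error of (3) by $E_h$. This forecast can be applied to the reported totals without knowing any parameter, including $\pi$.

**Theorem 3.** *Let $h\ge1$.*

*(a) If $\phi_1\ge\phi_2\ge\dots$, then*

$$
B_h\le L_h\le E_h\le\frac{2(h+1)}{h+2}\,O_h .
$$

*(b) The supremum of $B_h/O_h$ over first-order Poisson models equals $2(h+1)/(h+2)$.*

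The factor is $4/3$ without aggregation, $3/2$ for $h=2$ and $16/9$ for $h=7$. Part (a) covers the geometric model. By part (b), the smoother is minimax for the ratio to the oracle: no forecast from the reported totals has a smaller worst case, even if it is nonlinear and uses the true parameters. The proof also shows that repeating the latest total gives an error of at most $2O_h$.

### 3.4 Aggregation with arbitrary serial intervals

Theorem 1 needs no condition on the serial interval distribution. Under aggregation the situation is different.

**Theorem 4.** *There are absolute constants $0<c<C$ such that for all $h\ge1$,*

$$
c\,(\log 2h)^2\ \le\ \sup\frac{L_h}{O_h}\ \le\ C\,(\log2h)^2 ,
$$

*where the supremum is over all models of Section 2.1. The lower bound already holds for fully reported Poisson models whose serial interval takes a single value.*

Monotonicity can therefore not be dropped from Theorem 3(a). For linear forecasts, the cost of missing cases is bounded by a universal constant, whereas the cost of coarse time resolution is not.

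## 4 Numerical illustration

We take the geometric model from the second simulation study of Bracher and Held (2021), with $\mu=50$, $\phi=0.4$, $\kappa=0.3$ and $\psi=0.1$. Then $R=4/7$ and $D\approx309.7$. The table shows one-step error ratios, computed from formulas (5) and (8) below.

| Reporting probability $\pi$ | 0.1 | 0.25 | 0.5 | 0.75 | 1 | Upper bound |
|---|---|---|---|---|---|---|
| Moment-matched model, $L/O$ | 1.053 | 1.043 | 1.022 | 1.009 | 1.000 | 1.089 |
| Exponential smoothing, $E_1/O$ | 1.245 | 1.187 | 1.146 | 1.127 | 1.116 | 1.333 |

At $\pi=0.1$, learning about all unreported past cases would lower the mean squared error of the moment-matched model by about 5%.

## 5 Discussion

In stationary univariate EE models, the unreported past has limited value for predicting reported counts. It lowers the mean squared error by less than a quarter, and by less than a half if counts are also aggregated and serial intervals are non-increasing. In the latter class both guarantees are met by exponential smoothing, which makes (3) a natural baseline for forecast comparisons.

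Several restrictions should be kept in mind. The target is the reported count. For linear forecasts of the true count there is no such bound: in the first-order model the ratio to the oracle tends to $1/(1-R^2)$ as $\pi\to0$. Theorems 1, 2 and 4 concern optimal coefficients and do not include estimation error. In particular, we do not claim that a maximum likelihood fit converges to these coefficients. Theorem 3 assumes constant parameters, and reporting delays are not covered. The constants in our proof of Theorem 4 are far apart, so that result only identifies the order of growth. Finally, EE models are usually assessed by proper scoring rules (Held et al., 2017), and sharp analogues for these remain open.

## Appendix A: Proofs of Theorems 1(a) and 2

Write $\|\cdot\|$ for the $L^2$ norm. Let $\mathcal C_t$ be the closed convex cone generated by $1$ and all reported counts up to time $t$. The distance to $\mathcal C_t$ is continuous, subadditive and positively homogeneous.

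**Proof of Theorem 1(a).** Iterating (1) shows that the oracle forecast is

$$
M=a_0+\sum_{j\ge1}a_jX_{t+1-j},\qquad a_j\ge0 .
$$

The sum $A_\ell=\sum_{j\ge1}a_j$ at horizon $\ell$ satisfies $A_\ell=\sum_{d<\ell}\phi_dA_{\ell-d}+\sum_{d\ge\ell}\phi_d$. By induction, $A_\ell\le R$.

Since $Z_{t+\ell}-M$ is orthogonal to every function of the past, $L^+=O+\mathrm{dist}(M,\mathcal C_t)^2$. Stationarity and $\mathcal C_{t+1-j}\subset\mathcal C_t$ give

$$
\mathrm{dist}(M,\mathcal C_t)\le R\,\mathrm{dist}(X_t,\mathcal C_t).
$$

Let $F\in\mathcal C_{t-\ell}$ be the optimal forecast of $Z_t$ and put $\varepsilon=X_t-F$. The noise $n_t$ is orthogonal to $\varepsilon$, so $\|\varepsilon-n_t\|^2=\|\varepsilon+n_t\|^2=L^+$. The average $(F+Z_t)/2$ belongs to $\mathcal C_t$, and

$$
X_t-(F+Z_t)/2=(\varepsilon-n_t)/2 .
$$

Thus $\mathrm{dist}(X_t,\mathcal C_t)^2\le L^+/4$, and $L^+-O\le R^2L^+/4$. ∎

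**Proof of Theorem 2.** For $(i,t)$ in stratum $s$, put $P_s=\mathrm{dist}(\lambda_{it},\mathcal C_{t-1})^2$ and $Q_s=\mathrm{dist}(X_{it},\mathcal C_t)^2$. Then $O_s=D_s+N_s$ and $L_s^+=O_s+P_s$.

Let $F\in\mathcal C_{t-1}$ be the optimal forecast and apply the Kalman (1960) update $(1-k)F+kZ_{it}$ with $k=(P_s+D_s)/L_s^+$. The update lies in $\mathcal C_t$, and its mean squared error for $X_{it}$ is $(1-k)^2(P_s+D_s)+k^2N_s$. Therefore

$$
Q_s\le P_s+D_s-\frac{(P_s+D_s)^2}{L_s^+}\le P_s+D_s\left(1-\frac{4P_s}{L_s^+}\right). \tag{4}
$$

Subadditivity gives $\sqrt{P_s}\le\sum_rK_{sr}\sqrt{Q_r}$. By the Cauchy–Schwarz inequality and $K\mu\le\mu$,

$$
P_s/\mu_s\le\sum_rK_{sr}Q_r/\mu_r .
$$

Multiplying by $v_s$ and summing yields $\sum_sv_sP_s/\mu_s\le\sum_sv_sQ_s/\mu_s$. Inserting (4) and cancelling, we obtain

$$
\sum_s\frac{v_sD_s}{\mu_s}\left(1-\frac{4P_s}{L^+_s}\right)\ge0 .
$$

As $P_s/L_s^+=1-O_s/L_s^+$, this is the claim. ∎

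## Appendix B: Proof of Theorem 3(a)

### B.1 Two formulas for forecast errors

We use Kolmogorov's formula (Brockwell and Davis, 1991, Section 5.8). If a spectral density $f$ is normalised so that its average is the variance, then the one-step linear prediction error is the exponential of the average of $\log f$.

In particular, this error is unchanged by a filter $1-az$ with $|a|<1$. For a series whose only non-zero autocovariances are $\gamma_0$ and $\gamma_1$, it equals

$$
\tfrac14\big(\sqrt{\gamma_0+2\gamma_1}+\sqrt{\gamma_0-2\gamma_1}\big)^2 .
$$

In the geometric model, $Z_t-\xi Z_{t-1}$ equals $e_t-\kappa e_{t-1}+n_t-\xi n_{t-1}$ up to a constant. So for $\ell=1$,

$$
L=\tfrac14\Big\{\sqrt{D(1-\kappa)^2+N(1-\xi)^2}+\sqrt{D(1+\kappa)^2+N(1+\xi)^2}\Big\}^2. \tag{5}
$$

For general $(\phi_d)$, let $W_t=X_{t-h+1}+\dots+X_t$. Solving (1) forward from time $0$ gives

$$
X_t=\sum_{i=1}^tc_{t-i}\Big(\nu+e_i+\sum_{j\ge1}\phi_{i+j-1}X_{1-j}\Big),\qquad t\ge1 .
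$$

Summing over $t\le h$ and shifting time,

$$
W_{t+h}=\text{const}+\sum_{j\ge1}b_jX_{t+1-j}+\varepsilon_{t+h}, \tag{6}
$$

where

$$
b_j=\sum_{i=1}^hU_{h+1-i}\,\phi_{i+j-1},\qquad \varepsilon_{t+h}=\sum_{i=1}^hU_{h+1-i}\,e_{t+i}.
$$

The term $\varepsilon_{t+h}$ has conditional mean zero at time $t$ and variance $V=D\sum_{j\le h}U_j^2$. This proves (2).

### B.2 A bound on increments of the variogram

From now on $(\phi_d)$ is non-increasing. Define the even function $\Psi(t)=\tfrac12\mathrm{Var}(W_t-W_0)$.

**Lemma 1.** *For all $t\in\mathbb Z$ and $k\ge1$, we have $\Psi(t)-\Psi(t-k)\le h\,\Psi(k)$.*

The proof reads covariances as potentials in an electrical network and uses a level set argument familiar from that theory (see Lyons and Peres, 2016, Chapter 2). The key point is that the charges are integers.

*Proof.* Put $a_d=\phi_d-\sum_{j\ge1}\phi_j\phi_{j+d}$. Monotonicity gives $a_d\ge(1-R)\phi_d\ge0$, and

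$$
|1-\Phi(e^{ix})|^2=(1-R)^2+2\sum_{d\ge1}a_d(1-\cos dx).
$$

Write $W_0-W_k=\sum_sq_sX_s$, with integers $q_s$ of finite support, and let $y_s=\mathrm{Cov}(X_s,W_0-W_k)$. Then $y_s\to0$ as $|s|\to\infty$. Since $\{X_t\}$ has spectral density $D/|1-\Phi(e^{ix})|^2$,

$$
(1-R)^2y_s+\sum_{r\ne s}a_{|s-r|}(y_s-y_r)=Dq_s . \tag{7}
$$

Let $y^*=\sup_sy_s\ge0$. For $0<u<y^*$, sum (7) over the finite non-empty set $A_u=\{s:y_s>u\}$. Pairs within $A_u$ cancel, all other terms are non-negative, and the first term is positive. So $\sum_{s\in A_u}q_s$ is a positive integer, and hence at least one. Integrating over $u$ gives

$$
\sum_sq_s\max(y_s,0)\ge y^* .
$$

The reflection $s\mapsto k-h+1-s$ changes the sign of $q$, and hence of $y$. Thus $y^*=\sup_s|y_s|$, and

$$
2\Psi(k)=\sum_sq_sy_s=2\sum_sq_s\max(y_s,0)\ge2y^* .
$$

Finally, $\Psi(t)-\Psi(t-k)=-\sum_{s=t-h+1}^ty_s\le hy^*\le h\Psi(k)$. ∎

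### B.3 The error of the smoother

The sequence $(b_j)$ is non-increasing and summable. Hence $\beta_k=b_k-b_{k+1}\ge0$, and the sum in (6) equals $\sum_k\beta_k(X_{t-k+1}+\dots+X_t)$. Subtracting (6) at time $t-h$ from (6) at time $t$ gives

$$
W_{t+h}-W_t=\sum_{k\ge1}\beta_k(W_t-W_{t-k})+\varepsilon_{t+h}-\varepsilon_t .
$$

We take covariances with $W_0$ and set $G=\sum_k\beta_k\Psi(k)\ge0$. For $t=0$ we have $\mathrm{Cov}(\varepsilon_h,W_0)=0$ and $\mathrm{Cov}(\varepsilon_0,W_0)=V$, so

$$
\Psi(h)+G=V .
$$

This already shows that $\mathrm E(Z_1^*-Z_0^*)^2=2\{hN+\Psi(h)\}\le2O_h$. For $t\ge h$ both $\varepsilon$ terms are uncorrelated with $W_0$, and Lemma 1 yields

$$
\Psi(t+h)-\Psi(t)=\sum_k\beta_k\{\Psi(t)-\Psi(t-k)\}\le hG .
$$

Therefore $\Psi(nh)\le\Psi(h)+(n-1)hG$ for $n\ge1$.

Let $\theta=1/(h+1)$. The error of (3) is $\sum_{j\ge0}u_jZ^*_{1-j}$, with $u_0=1$ and $u_j=-(1-\theta)\theta^{j-1}$ for $j\ge1$. These weights sum to zero, and $\sum_ju_ju_{j+n}=-(1-\theta)\theta^{n-1}/(1+\theta)$ for $n\ge1$. Also $\tfrac12\mathrm{Var}(Z_n^*-Z_0^*)=hN+\Psi(nh)$ for $n\ge1$. Hence

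$$
E_h=\frac2{1+\theta}\sum_{n\ge1}(1-\theta)\theta^{n-1}\{hN+\Psi(nh)\}. \tag{8}
$$

Since $\sum_n(1-\theta)\theta^{n-1}(n-1)=1/h$, we conclude that

$$
E_h\le\frac2{1+\theta}\{hN+\Psi(h)+G\}=\frac{2(h+1)}{h+2}\,O_h. \qquad ∎
$$

## Appendix C: Proofs of Theorems 1(b) and 3(b)

All models in this appendix are first-order with $\phi_1=R$. The upper bounds follow from parts (a), so it remains to find models which approach them.

### C.1 Linear forecasts are optimal at high Poisson incidence

**Lemma 2.** *Let $\psi=0$, and fix $R,\pi\in(0,1)$ and $h\ge1$. Then $L_h/O_h$ does not depend on $\nu$, and $B_h/L_h\to1$ as $\nu\to\infty$.*

*Proof.* All covariances are proportional to $\mu$, which gives the first claim. Standardise all counts by centring and dividing by $\sqrt\mu$. We refer to the Gaussian AR(1) process plus white noise with the resulting covariances as the Gaussian model.

Fix $n$ and put $\mathbf Z=(Z^*_{1-n},\dots,Z_0^*)$. Further conditioning cannot increase the error, so the Markov property gives

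$$
B_h\ge\mathrm E\,\mathrm{Var}(Z_1^*\mid X_{-nh},\mathbf Z).
$$

Condition on values of $X_{-nh}$ whose standardised versions converge as $\nu\to\infty$. The probability function of $(X_t,\tilde X_t)_{-nh<t\le h}$ is a finite product of Poisson and binomial probabilities. By the local limit theorems for these distributions, it converges after rescaling, locally uniformly, to the conditional density in the Gaussian model.

Summing out variables, the histogram density $p_\nu$ of the standardised pair $(Z_1^*,\mathbf Z)$ satisfies $\liminf p_\nu\ge p$ pointwise, where $p$ is its Gaussian counterpart. Both integrate to one, so $p_\nu\to p$ in $L^1$. The mean conditional variance under a density $p$ is

$$
\tfrac12\iiint(z-z')^2\,\frac{p(z,\mathbf z)\,p(z',\mathbf z)}{p(\mathbf z)}\,dz\,dz'\,d\mathbf z .
$$

By Fatou's lemma along almost everywhere convergent subsequences, it is lower semicontinuous in $L^1$. Passing from the lattice to the histogram changes it by a term of order $1/\mu$. Its Gaussian value $s_n$ does not depend on the initial state, and the standardised $X_{-nh}$ is tight. Hence $\liminf B_h/\mu\ge s_n$.

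In the Gaussian model, the filtering variance of the state is updated from one total to the next by a map $\rho$. This map is an infimum of non-decreasing affine functions, one for each gain, and $\rho(0)>0$. It is thus non-decreasing and concave, and its only fixed point is the stationary filtering variance $\rho_\infty$. The iterates $\rho^n(0)$ increase to $\rho_\infty$. By (6),

$$
s_n=O_h/\mu+b_1^2\rho^n(0)\ \longrightarrow\ O_h/\mu+b_1^2\rho_\infty=L_h/\mu. \qquad ∎
$$

### C.2 Proof of Theorem 1(b)

If $D=(1-R^2/2)N$, then $D+N(1\pm R)^2=N(2\pm R)^2/2$. Formula (5) with $\kappa=0$ then gives

$$
L=2N,\qquad O/L=1-R^2/4. \tag{9}
$$

For $\psi=0$ the condition reads $\pi=(2-R^2)/(4-R^2)$. Lemma 2 now shows that $1-O/B\to R^2/4$ as $\nu\to\infty$.

For the second supremum, fix $\nu$ and let $\psi\uparrow R^{-2}-1$. Then

$$
D=\frac{(1-R^2)(\mu+\psi\mu^2)}{1-R^2(1+\psi)}\to\infty .
$$

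Choose $\pi$ so that $D=(1-R^2/2)N$. Then $\pi\to0$ and $L=2\mu(1-\pi)/\pi$. By (9) it suffices to show that $\pi(B-O)\to0$.

Consider the forecast $\nu+R(\tilde X_t-1)_+/\pi$, which discards isolated reports. Put $z=\pi X_t$ and $\Delta=z-(\tilde X_t-1)_+$.

- If $z\le1$, then $\mathrm E(\Delta^2\mid X_t)\le z^2+\mathrm E\{\tilde X_t(\tilde X_t-1)\mid X_t\}\le2z^2$.
- If $z\ge1$, then $\mathrm E(\Delta^2\mid X_t)\le2\,\mathrm{Var}(\tilde X_t\mid X_t)+2\le4z$.

Both bounds are at most $4z^{3/2}$, so

$$
B-O\le R^2\pi^{-2}\,\mathrm E\Delta^2\le4\pi^{-1/2}\,\mathrm EX_t^{3/2}.
$$

It remains to bound the last moment uniformly in $\psi$. By the Cauchy–Schwarz inequality,

$$
\mathrm E(X_t^{3/2}\mid\lambda_t)\le\lambda_t^{1/2}\{\lambda_t+(1+\psi)\lambda_t^2\}^{1/2}\le\lambda_t+\lambda_t^{3/2}/R .
$$

By Minkowski's inequality, the finite number $m=(\mathrm EX_t^{3/2})^{2/3}$ thus satisfies $m^{3/2}\le\mu+(\nu+Rm)^{3/2}/R$. The right side is asymptotic to $R^{1/2}m^{3/2}$ for large $m$, so $m$ is bounded in terms of $\nu$ and $R$. ∎

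### C.3 Proof of Theorem 3(b)

Take $\psi=0$ and $\pi=6/(h^2+6h+11)$, so that $N/D=(h+1)(h+5)/6$. The series $Z_n^*-R^hZ^*_{n-1}$ is uncorrelated beyond lag one. As $R\uparrow1$, its weights on the $e_t$ tend to $1,2,\dots,h,\dots,2,1$. Its autocovariances, divided by $D$, therefore tend to

$$
\gamma_0=\frac{h(2h^2+1)}3+\frac{2hN}D,\qquad\gamma_1=\frac{h(h^2-1)}6-\frac{hN}D .
$$

Here $\gamma_0+2\gamma_1=h^3$ and $\gamma_0-2\gamma_1=h(h+2)^2$. By Section B.1, $L_h/D\to h(h+1)^2$. Since $U_j\to j$, formula (2) gives $O_h/D\to h(h+1)(h+2)/2$. Thus $L_h/O_h\to2(h+1)/(h+2)$. Applying Lemma 2 for each fixed $R$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

In this appendix $\pi$ is the circle constant, and the reporting probability enters only through $N$. Angle brackets denote the average over a period of length $2\pi$. Put

$$
p(x)=\frac{\sin^2(hx/2)}{h^2\sin^2(x/2)},\qquad x_k=\frac{\omega+2\pi k}h .
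$$

The aliasing formula for spectral densities and Kolmogorov's formula give

$$
\log L_h=\Big\langle\log\Big\{hN+hD\sum_{k=0}^{h-1}p(x_k)\,|H(e^{ix_k})|^2\Big\}\Big\rangle_\omega . \tag{10}
$$

### D.1 Upper bound

The argument adapts the harmonic function proof of Kolmogorov's weak-type inequality (see Koosis, 1998). Let $\tau>0$ with $\tau\ge N/D$. Since $1+\sum u_k\le\prod(1+u_k)$ for $u_k\ge0$, equation (10) implies

$$
\log\frac{L_h}{hD\tau}\le h\,\Big\langle\log\big\{1+p(x)|H(e^{ix})|^2/\tau\big\}\Big\rangle_x . \tag{11}
$$

Let $J=\lceil\log_2h\rceil$. Split $[-\pi,\pi]$ into $I_0=\{|x|\le\pi/h\}$ and the sets $I_j=\{2^{j-1}\pi/h<|x|\le2^j\pi/h\}$, $1\le j\le J$. On $I_j$ we have $p\le4^{1-j}$.

Put $\delta=2^j/h\le2$. The Poisson kernel at radius $e^{-\delta}$ is $\sinh\delta/(\cosh\delta-\cos x)$. On $I_j$ its denominator is at most $0.7\delta^2+\pi^2\delta^2/2\le6\delta^2$, so the kernel is at least $1/(6\delta)$.

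Let $\alpha=2^{1-j}/\sqrt\tau$. Because $\mathrm{Re}\,H>0$ on the closed unit disc, $1+\alpha^2|H|^2\le|1+\alpha H|^2$, and $\log|1+\alpha H|$ is non-negative and harmonic. The contribution of $I_j$ to (11) is therefore at most

$$
12h\delta\,\log\{1+\alpha H(e^{-\delta})\}\le24\,H(e^{-1/h})/\sqrt\tau .
$$

Now $c_j$ is the probability of a renewal at time $j$ in a defective renewal process with waiting time law $(\phi_d)$. Restarting at the first renewal in a window shows that any $k$ consecutive $c_j$ sum to at most $U_k$. With $k=\lceil h/2\rceil$ we obtain

$$
H(e^{-1/h})\le\frac{U_k}{1-e^{-1/2}}\le3U_k,\qquad O_h\ge hN+\tfrac12hDU_k^2 .
$$

Choose $\tau=\max\{N/D,\ 72^2(J+1)^2U_k^2\}$. The right side of (11) is then at most one, and

$$
L_h\le e\,hD\tau\le2e\cdot72^2\,(J+1)^2\,O_h .
$$

### D.2 Lower bound

Take $\psi=0$, $N=0$ and $\Phi(z)=Rz^g$ with an integer $g\ge h$. Then $O_h=hD$. Let $m=\lfloor h^{1/3}\rfloor$ and $\Lambda=\sum_{k\le m}1/k$. In this section $\|y\|$ is the distance from $y$ to the nearest integer.

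For $0<\omega<2\pi$ and $1\le k\le m$,

$$
p(x_{k-1})\ge\frac{\sin^2(\omega/2)}{\pi^2k^2},\qquad|1-Re^{igx_{k-1}}|\le1-R+2\pi\Big\|\frac{gx_{k-1}}{2\pi}\Big\| .
$$

Write $g=a+hn$ with $0\le a<h$. Modulo one, $gx_{k-1}/(2\pi)$ equals $\alpha+ka/h$, where $\alpha=g\omega/(2\pi h)-a/h$. Define

$$
T(\alpha,a)=\min_{1\le k\le m}k\,\|\alpha+ka/h\|\ \le\ \tfrac12 .
$$

In (10), keep only the largest of these $m$ terms and let $R\uparrow1$. Monotone convergence and $\langle\log\sin^2(\omega/2)\rangle=-\log4$ give

$$
\log\sup\frac{L_h}{O_h}\ge-\log(16\pi^4)+2\,\langle-\log T(\alpha,a)\rangle_\omega .
$$

As $\omega$ varies, $\alpha$ is uniform on an interval of length $g/h\in[n,n+1)$. The function $-\log T$ is non-negative and has period one in $\alpha$. Letting $n\to\infty$, we may therefore take $\alpha$ uniform on $[0,1)$. The bound holds for every $a$, so we may also take $a$ independent and uniform on $\{0,\dots,h-1\}$.

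We finish with the second moment method. For $0<u\le1/2$, let $M$ count the indices $k\le m$ with $\|\alpha+ka/h\|\le u/k$. Then $\mathrm EM=2u\Lambda$.

For $k\ne l$, the conditional probability given $a$ that both indices are counted is the overlap of two arcs. As a function of their offset $(l-k)a/h$, this overlap is 1-Lipschitz, and its average over the circle is $(2u/k)(2u/l)$. The offset is uniform on a subgroup of the circle of order at least $h/m$. The covariance of the two indicators is thus at most $m/h$, and

$$
\mathrm{Var}\,M\le\mathrm EM+m^3/h\le\mathrm EM+1 .
$$

If $\mathrm EM\ge1$, Chebyshev's inequality gives $\Pr(T>u)=\Pr(M=0)\le2/\mathrm EM=1/(u\Lambda)$. This bound is trivial if $\mathrm EM<1$ or $u>1/2$. Hence $\mathrm E\log(\Lambda T)\le\int_1^\infty y^{-2}dy=1$, and

$$
\sup\frac{L_h}{O_h}\ge\frac{\Lambda^2}{16\pi^4e^2}.
$$

Since $\Lambda\ge\max\{1,(\log h)/3\}$, the theorem follows. ∎
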